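\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\stmt}[2]{\smallskip\noindent\textbf{#1.} \textit{#2}\smallskip}
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{Generic Identifiability of Noisy Contracting Threshold-Linear Circuits\\ from the Stationary Activity of One Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a noise-free feedback-triad, whole families of synaptic weights produce identical activity. We ask whether such degeneracy survives noise. The circuits considered are threshold-linear, with independent Gaussian noise in every neuron. One neuron is recorded, and the wiring is arbitrary provided that every neuron has a path to it. For almost all weights and tonic drives with subcritical excitation, we prove that the stationary activity of the recorded neuron cannot be reproduced with fewer synapses. With equally many synapses it is reproduced by at most countably many weight matrices, up to rescaling. For almost all contracting circuits we prove uniqueness: any contracting circuit with no more neurons and no more synapses that reproduces this activity is a relabeled and rescaled copy. No stimulus or reset is needed, and the hidden neurons may form arbitrarily deep recurrent loops.
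\end{abstract}

\maketitle

Circuits that perform the same function in different animals can have very different synaptic strengths, and models reproduce this degeneracy \cite{Prinz}. Caudill, Brandt, Nussinov and Wessel \cite{Caudill} found an exact instance in the feedback-triad, a three-neuron motif of vertebrate visual pathways. Its five weights affect the principal neuron only through two algebraic combinations. Degeneracy of this kind is also a basic obstacle to inferring connectivity when most neurons go unrecorded \cite{Brinkman}.

Several results rule out degeneracy under favorable conditions. Input-output behavior generically determines sigmoidal recurrent networks in which every unit receives input \cite{AS}. It also determines suitable feed-forward rectifier networks \cite{RK,GM}. Without inputs, identifiability is known for piecewise-affine generative models that satisfy an injectivity condition \cite{Kivva}. Part of a linear autoregression with non-Gaussian noise is identifiable if the hidden variables do not outnumber the observed ones \cite{Geiger}, and a linear circuit is identifiable if every pair of neurons is recorded together \cite{Simeon}. None of these results applies to the ongoing activity of one neuron inside a large recurrent circuit.

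This Letter treats that case for every wiring diagram. We add noise, however weak, to the model of Ref.~\cite{Caudill}, and show that for almost all parameters with subcritical excitation the only continuous degeneracy left in the weights is a rescaling of the hidden neurons. Among contracting circuits of no greater size, almost every circuit has no discrete degeneracy either, apart from relabeling. The main difficulty is that stationary activity depends on an infinite past, through a hidden state whose distribution has no closed form. We eliminate this state by means of differential equations that the recording obeys whatever the state's distribution may be.

A circuit of $n$ neurons evolves according to $x_i(t)=\sigma(v_i(t))$, where $\sigma(u)=\max\{0,u\}$ and
\begin{equation}
v_i(t)=\sum_{j=1}^n w_{ij}x_j(t-1)+s_i+\epsilon_i\zeta_i(t).
\label{model}
\end{equation}
The $s_i$ are tonic drives, the $\epsilon_i$ are positive, and the $\zeta_i(t)$ are independent standard Gaussians. The initial state $x(0)$ may be random and is independent of later noise. A \emph{synapse} is a nonzero entry of $W=(w_{ij})$, and self-connections are allowed. The \emph{recording} is the process $(x_1(t))_{t\ge1}$. We always assume that every neuron has a directed path to neuron 1, since any other neuron has no effect on the recording. Two circuits are \emph{equivalent} if their recordings have the same law. The feedback-triad has
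\begin{equation}
W=\begin{pmatrix}0&\beta&\alpha\\ b&0&c\\ a&0&0\end{pmatrix}.
\label{triad}
\end{equation}
Without noise or hidden drives, and for $a,b,c>0$, the dynamics of neuron 1 depend on $W$ only through $\eta=\beta b+\alpha a$ and $\xi=\beta ac$ \cite{Caudill}.

One degeneracy is always present. For $g_i>0$ with $g_1=1$, the rescaling
\begin{equation}
w_{ij}\to g_iw_{ij}/g_j,\quad s_i\to g_is_i,\quad \epsilon_i\to g_i\epsilon_i
\label{gauge}
\end{equation}
preserves the recording. To remove it we use the following fact.

\smallskip\noindent(G) If $X$ is independent of a standard Gaussian $\zeta$, then $X+\epsilon\zeta$ has a real-analytic density. Its law is therefore determined by that of $\sigma(X+\epsilon\zeta)$. For known $\epsilon$, this in turn determines the law of $X$.\smallskip

The synaptic input to neuron 1 at time 2 has an atom, because all neurons can be silent at time 1. Its law thus has no Gaussian convolution factor, and (G) shows that equivalent circuits have the same $\epsilon_1$. We may therefore divide each $x_i$ by $\epsilon_i$. From now on \emph{all circuits are normalized so that every $\epsilon_i=1$}.

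Let $\rho$ denote the spectral radius, and let $W_+$ and $|W|$ be the entrywise positive part and absolute value. A circuit is \emph{subcritical} if $\rho(W_+)<1$, and \emph{contracting} if $\rho(|W|)<1$. Subcritical circuits may have arbitrarily strong inhibition. They include every triad with $\alpha,\beta<0$, and hence oscillating ones. Each subcritical circuit has a unique stationary law (Lemma 1).

Fix a wiring diagram with $n$ neurons and $E$ synapses. ``Almost every'' refers to Lebesgue measure on its $E$ weights and $n$ drives.

\stmt{Theorem 1}{For almost every subcritical $(W,s)$, the stationary circuit has the following property. Any equivalent circuit $(W',s')$, with any number of neurons, any weights and any initial law, has at least $E$ synapses. If it has exactly $E$, its weights are algebraic over the field $\Q(W)$, and so lie in a countable set that depends only on $W$.}

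\stmt{Theorem 2}{For almost every contracting $(W,s)$, the stationary circuit has the following property. Any equivalent stationary contracting circuit with at most $n$ neurons and at most $E$ synapses equals $(W,s)$ after a relabeling of the hidden neurons.}

The second circuit need not have the same wiring diagram. Moreover, if two equivalent stationary contracting circuits both avoid the exceptional null sets, no assumption on their sizes is needed. Theorem 1 gives them equally many synapses, and Theorem 2 applies to one with the larger number of neurons.

We call $W$ \emph{generic} if its nonzero entries are algebraically independent over $\Q$. This holds almost everywhere. The first step of the proof is to show that stationary statistics depend analytically on the parameters. As is usual in generic identifiability \cite{AMR}, a nonvanishing condition can then be checked in one convenient limit.

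\stmt{Lemma 1}{A subcritical circuit has a unique stationary law. The joint moments of its stationary recording determine the law of that recording, and they are real-analytic on the connected open set $\{(W,s):\rho(W_+)<1\}$.}

\emph{Proof.} The set is star-shaped about the origin, and remains so when $W$ is supported on a given diagram. Choose a weighted maximum norm with $\|W_+x\|\le q\|x\|$ and $q<1$, valid for all nearby weights too. Then
\[
\|x(t)\|^2\le q\|x(t-1)\|^2+(1-q)^{-1}\|s+\zeta(t)\|^2 .
\]
Let $\phi$ be the standard Gaussian density, and let $Pf(x)=\int f(\sigma(v))\phi(v-Wx-s)\,dv$ be the transition operator. For $V=e^{\delta\|x\|^2}$ with small $\delta>0$, we get $PV\le CV^q\le V/2+C'$. From each sublevel set of $V$, the chain jumps to $x=0$ with probability bounded below. Under these two conditions Harris' theorem \cite{HM} gives a unique invariant law $\pi$. It also gives geometric convergence of $P^k$ to $f\mapsto\pi(f)$, in the operator norm associated with $\sup|f|/V$. Since $\pi(V)<\infty$, moments determine the law.

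Complex parameters multiply the modulus of the kernel by $\exp(|\mathrm{Im}(Wx+s)|^2/2)$. For small imaginary parts, $P$ therefore still maps functions bounded by $V$ to functions bounded by $CV^{q'}$, with $q'<1$. Thus each map $f\mapsto x_1^kPf$ is a holomorphic family of bounded operators. The spectral projection at the isolated simple eigenvalue is holomorphic as well \cite{Kato}. Every joint moment is obtained by composing these operators. \done

The convenient limit is that of strong drive. To be able to take it twice, we allow the transfer function $\sigma_i$ of each neuron to be $\sigma$, the identity, or zero. For contracting $W$, iteration from the infinite past gives a stationary solution with finite moments. The equation $v=W\bm\sigma(v)+d$ also has a unique solution $v^*(d)$, and $v^*$ is a piecewise-linear homeomorphism of $\R^n$.

Given a direction $d$, the \emph{limit circuit} is defined as follows. A rectifying neuron receives the identity as its transfer function if $v_i^*(d)>0$, and zero if $v_i^*(d)<0$. All other neurons are unchanged.

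\stmt{Lemma 2}{Let $W$ be contracting. Let $v$ be the stationary solution with drive $Rd+h$, and $u$ that of the limit circuit with drive $h$ and the same noise. As $R\to\infty$, every moment of $|v(t)-Rv^*(d)-u(t)|$ decays faster than any power of $R$.}

\emph{Proof.} The process $Rv^*+u$ satisfies the equation of $v$ with an additional term $We(t-1)$. Here $e_i=0$ for unchanged neurons, and $|e_i|\le|u_i|\,1\{|u_i|>R|v_i^*|\}$ for the others. By stationarity, the vector of $L^k$ norms of $v-Rv^*-u$ is bounded by $(I-|W|)^{-1}|W|$ applied to that of $e$. The claim follows because $u$ has all moments and does not depend on $R$. \done

We now derive the differential equations. Equations of this kind are known for Gaussian integrals over orthants \cite{KT}. Removing an unknown function by differentiating along directions in which it is constant is a classical device \cite{KLR}. Here the two ideas are combined.

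Fix $T$, let $p$ be the law of $(x_1(1),\dots,x_1(T))$, and write $z=x(0)$. A \emph{face} $F$ prescribes the sign, $+$, $0$ or $-$, of every $v_i(t)$ with $1\le t\le T$. On $F$ the noise and the recording are affine functions of $v$:
\[
\zeta=B_Fv-h,\quad y=C_Fv,\quad h=(s+Wz,s,\dots,s).
\]
We regard $B_F$ and $C_F$ as maps on the linear span of $F$. The map $B_F$ is injective because Eq.~(\ref{model}) is triangular in time. With $G_F=(B_F^{\top}B_F)^{-1}$, define
\begin{equation}
\Sigma_F=C_FG_FC_F^{\top},\quad m_F+O_Fz=C_FG_FB_F^{\top}h .
\label{face}
\end{equation}
The matrices $\Sigma_F$ and $O_F$ have entries in $\Q(W)$, and $m_F$ is linear in $s$ with coefficients in $\Q(W)$. Their denominators vanish at no real $W$. The essential point is that $\rk O_F\le n$, however large $T$ is.

Let $p_F$ be the image under $C_F$ of the measure $e^{-|B_Fv-h|^2/2}dv$ on $F$, averaged over the law of $z$. It is a finite measure. Up to a constant, $p$ is the sum of the $p_F$ over the faces without zeros. For $\lambda\perp\im O_F$, put
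\begin{equation}
D_{F,\lambda}=(\Sigma_F\lambda)\cdot\nabla_y+\lambda\cdot(y-m_F).
\end{equation}
Differentiating $e^{-|B_Fv-h|^2/2}$ along $G_FC_F^{\top}\lambda$ multiplies it by $-\lambda\cdot(C_Fv-m_F)$, for every $z$. The map $C_F$ sends this direction to $\Sigma_F\lambda$. Integration by parts therefore gives, in the sense of distributions,
\begin{equation}
D_{F,\lambda}\,p_F=\sum_{H\text{ a facet of }F}\kappa_H\,p_H ,
\label{stokes}
\end{equation}
with constants $\kappa_H$.

Let $\mathcal D$ be the algebra of differential operators in $y$ with polynomial coefficients. List the faces $F_1,F_2,\dots$ in order of increasing dimension, and set
\[
\mathcal M_k=\sum_{l\le k}\mathcal Dp_{F_l},\qquad \mathcal N_k=\mathcal M_k\cap\mathcal Dp .
\]
Call $F_k$ \emph{essential} if $\mathcal N_k\ne\mathcal N_{k-1}$. Primes will refer to a second circuit.

\stmt{Lemma 3}{(i) Choose any $\lambda_F\perp\im O_F$ for each essential face. Some product of powers of the operators $D_{F,\lambda_F}$ annihilates $p$. (ii) If two circuits are equivalent, then for every essential face $F$ of the first there is a face $F'$ of the second with
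\begin{equation}
\rk(\Sigma_F-\Sigma'_{F'})\le n+n',\quad m_F-m'_{F'}\in\mathcal U,
\label{compat}
\end{equation}
where $\mathcal U=\im O_F+\im O'_{F'}+\im(\Sigma_F-\Sigma'_{F'})$.}

\emph{Proof.} Commutation with $D_{F,\lambda}$ lowers the total degree of an operator in $y$ and $\nabla_y$. Together with Eq.~(\ref{stokes}), this shows that $D_{F_k,\lambda}$ is \emph{locally nilpotent} on $\mathcal M_k/\mathcal M_{k-1}$: each element is annihilated by some power of it. The same then holds on $\mathcal N_k/\mathcal N_{k-1}$. Descending in $k$ from $p$ proves (i).

For (ii), let $F=F_k$. Since $p=p'$, the images of the modules $\mathcal N_k\cap\mathcal M'_l$ exhaust $\mathcal N_k/\mathcal N_{k-1}$. Take the first nonzero image, and let $F'=F'_l$. On this image, all operators $D=D_{F,\lambda}$ and $D'=D'_{F',\lambda'}$ are locally nilpotent. Their commutator is the scalar $\kappa=\lambda^{\top}(\Sigma_F-\Sigma'_{F'})\lambda'$.

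Choose $f\ne0$ with $Df=0$. Then $DD'^jf=j\kappa D'^{j-1}f$. If $\kappa\ne0$, no power of $D'$ could annihilate $f$, so $\kappa=0$. Since $\lambda$ and $\lambda'$ range over subspaces of codimension at most $n$ and $n'$, the rank bound follows. For $\lambda=\lambda'\perp\mathcal U$ we have $D'f=\lambda\cdot(m_F-m'_{F'})f$, and this scalar must also vanish. \done

It remains to find essential faces that carry information about the hidden neurons. Call a set $S$ of neurons \emph{rooted} if $1\in S$ and every member has a path to neuron 1 within $S$. Let $W_S$ be the corresponding submatrix. If the neurons of $S$ are made linear and the others are deleted, the stationary recording is Gaussian. Its mean and spectral density are
\begin{align}
\mu_S&=e_1^{\top}(I-W_S)^{-1}s_S,\nonumber\\
f_S(\omega)&=\big|e_1^{\top}(I-e^{i\omega}W_S)^{-1}\big|^2 .
\end{align}
Let $\Gamma_S$ be its $T\times T$ Toeplitz covariance matrix. This description is valid for small weights. The Lyapunov equation makes $\Gamma_S$ a rational function of $W$ over $\Q$, and that function defines it for every generic $W$.

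\stmt{Lemma 4}{For almost every subcritical $(W,s)$, every rooted $S$ and every $T$, the stationary circuit has an essential face $F$ with
\begin{equation}
\im(\Sigma_F-\Gamma_S)\subset\im O_F,\quad m_F-\mu_S\one\in\im O_F ,
\label{match}
\end{equation}
where $\one=(1,\dots,1)\in\R^T$.}

\emph{Proof.} Whether a face satisfies Eq.~(\ref{match}) is the same at all algebraically independent $(W,s)$. For each face that fails it, choose $\lambda_F\perp\im O_F$, with entries in $\Q[W]$, such that the affine function
\[
\ell_F(\theta)=\lambda_F\cdot(\mu_S\one-m_F)+\theta\cdot(\Gamma_S-\Sigma_F)\lambda_F
\]
is not zero. Let $A$ be any product of the resulting operators $D_{F,\lambda_F}$. There are countably many such products. By Lemma 3(i), it suffices to show that $Ap\ne0$ almost everywhere for each of them.

Take $(W,s)$ algebraically independent with $W$ small, and let $g$ be the Gaussian law with mean $\mu_S\one$ and covariance $\Gamma_S$. Write $\hat g(\theta)$ for its Laplace transform. On transforms of the form $Q\hat g$ with $Q$ a polynomial, $D_{F,\lambda_F}$ acts by
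\[
Q\mapsto\lambda_F\cdot\nabla Q+\ell_FQ .
\]
Comparison of top-degree terms shows that this map is injective. Hence $Ag\ne0$, and there is a monomial $\varphi(y)$ for which $\Phi_0=\int A^*\varphi\,dg$ is nonzero. Here $A^*$ is the formal adjoint. The function $\Phi_0$ is rational in $W$ and polynomial in $s$.

By Lemma 1, $\Phi=\int A^*\varphi\,dp$ is real-analytic in $(W,s)$. Keep $W$ small and generic. Consider the open cone of directions $d$ for which $v^*(d)$ is positive on $S$ and negative elsewhere, and choose $d$ in it so that $\Phi_0(W,Rd)$ is a nonzero polynomial in $R$. The coefficients of $A^*\varphi$ are polynomial in $s$, so Lemma 2 gives $\Phi(W,Rd)-\Phi_0(W,Rd)\to0$. Thus $\Phi$ is not identically zero, and its zero set is null. \done

Small weights and strong drives were used only to show that an analytic function is not identically zero. The conclusion holds almost everywhere in the subcritical region. We next check that the matrices $\Gamma_S$ detect every infinitesimal change of the weights.

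\stmt{Lemma 5}{Let $W$ be generic, and let $\dot W$ be a complex variation supported on its synapses. Suppose that for each rooted $S$ the induced variation $\dot\Gamma_S$ has rank bounded independently of $T$. Then $\dot W=0$.}

\emph{Proof.} The statement is algebraic. After embedding $\Q(W,\dot W)$ suitably in $\mathbb C$, we may assume that $W$ is real, small and generic. The entries of $\dot\Gamma_S$ then tend to zero away from the diagonal. Suppose that the entry at lag $l$ is nonzero. The submatrix with rows $jL+l$ and columns $jL$, for $1\le j\le J$, tends to a nonzero multiple of the identity as $L\to\infty$. Since $J$ is arbitrary, this contradicts the rank bound. Hence $\dot f_S=0$ for all rooted $S$.

We show by induction on $|S|$ that $\dot W_S=0$. At each step it suffices to show that the derivatives of $f_S$ with respect to the remaining weights are linearly independent. This is the nonvanishing of a minor that is rational in $W$, so it can be checked at any one stable choice of weights. We use the chain $1\leftarrow2\leftarrow\dots\leftarrow k$, with unit weights on these links and all other weights zero. There $[(I-e^{i\omega}W)^{-1}]_{jl}=e^{i(l-j)\omega}$ for $l\ge j$, and the other entries vanish. Consequently
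\begin{equation}
\frac{\partial f}{\partial w_{k-1,k}}=2,\qquad
\frac{\partial f}{\partial w_{k,k+1-l}}=2l\cos l\omega
\label{chain}
\end{equation}
for $1\le l\le k$. These functions are independent. The case $k=1$, in which only the second formula occurs, settles $S=\{1\}$.

For larger $S$, choose a tree of shortest paths to neuron 1 within $S$. Deleting a leaf leaves a rooted set. By induction, $\dot W_S$ is therefore supported on synapses that are incident to every leaf. With three or more leaves there are no such synapses.

With one leaf, the tree is a chain. The remaining synapses are among those in Eq.~(\ref{chain}), because any other synapse leaving neuron $k$ would shorten its path.

With two leaves $i$ and $j$, only $j\to i$ and $i\to j$ can remain. Say that $j\to i$ is present. Give unit weight to it and to the tree path from $i$, and set all other weights to zero. This is a chain with last neuron $j$, so Eq.~(\ref{chain}) applies again. \done

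\emph{Proof of Theorem 1.} Let $W$ be generic and let $(W,s)$ be as in Lemma 4. For every $S$ and $T$, Lemmas 3 and 4 provide a face $F'$ of the second circuit with
\[
\rk(\Gamma_S-\Sigma'_{F'})\le 2n+n' .
\]
Suppose that some weight of $W$ is transcendental over $\Q(W')$. Then the field $\Q(W,W')$ has a derivation $\partial$ that vanishes on $\Q(W')$ and has $\dot W=\partial W\neq0$. It annihilates $\Sigma'_{F'}$. A derivation at most doubles the rank of a matrix, as the Leibniz rule applied to a rank factorization shows. Thus $\rk\dot\Gamma_S\le4n+2n'$ for all $S$ and $T$, contrary to Lemma 5.

The $E$ algebraically independent weights of $W$ are therefore algebraic over $\Q(W')$, and $W'$ has at least $E$ synapses. If it has exactly $E$, comparison of transcendence degrees shows that $W'$ is generic and algebraic over $\Q(W)$. \done

To pass from countably many candidates to one, we relate the drives of the two circuits. Equation~(\ref{compat}) controls the means only modulo $\mathcal U$, so we must show that a constant cannot hide in this space. The proof is a pumping argument in the spirit of Ref.~\cite{Jacob}.

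\stmt{Lemma 6}{Let $W$ and $W'$ be contracting. For all sufficiently large $T$ and all faces $F,F'$, we have $\one\notin\mathcal U$.}

\emph{Proof.} Set $s=0$, and put $v=G_F(B_F^{\top}h+C_F^{\top}\lambda)$ and $\zeta=B_Fv-h$. Then $C_Fv=O_Fz+\Sigma_F\lambda$ and $B_F^{\top}\zeta=C_F^{\top}\lambda$. Let $x$ equal $v$ at the positions labeled $+$, and zero elsewhere. At each time $t<T$ with $\lambda_t=0$, the three labels impose
\begin{align}
+:\ & x_i(t)=(Wx(t-1))_i+\zeta_i(t),\nonumber\\
&\zeta_i(t)=(W^{\top}\zeta(t+1))_i;\nonumber\\
0:\ & x_i(t)=0=(Wx(t-1))_i+\zeta_i(t);\nonumber\\
-:\ & x_i(t)=\zeta_i(t)=0.
\label{ham}
\end{align}
These are linear relations between $X_{t-1}$ and $X_t=(x(t),\zeta(t+1))$. They imply
\[
\zeta(t+1)\cdot Wx(t)-\zeta(t)\cdot Wx(t-1)=|\zeta(t)|^2 .
\]
A periodic solution therefore has $\zeta=0$. It then satisfies $|x(t)|\le|W|\,|x(t-1)|$ entrywise, so $x=0$. The same holds for the second circuit.

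Suppose that $\one\in\mathcal U$ for arbitrarily large $T$, with $\rk(\Sigma_F-\Sigma'_{F'})\le n+n'$; only such pairs of faces are meant in the lemma, since $\mathcal U$ is the space of Eq.~(\ref{compat}). Write $\one=O_Fz-O'_{F'}z'+(\Sigma_F-\Sigma'_{F'})\lambda$, with $\lambda$ supported on at most $n+n'$ times. We obtain solutions of Eq.~(\ref{ham}) for the two circuits with $x_1-x_1'=1$ on arbitrarily long intervals.

Treat the pair of label vectors at one time as a letter. For a word $u$, let $\mathcal C_u$ be the linear relation between the initial and final values of $(X,X',\kappa)$, over all solutions along $u$ for which $\kappa$ is constant and $x_1-x_1'=\kappa$. By compactness and Birkhoff's recurrence theorem, there is a recurrent infinite word all of whose factors admit a solution with $\kappa=1$.

A linear relation induces an isomorphism from its domain modulo its kernel onto its range modulo the image of $0$. Choose a factor $u$ for which the dimension of these quotients is least. By recurrence there is a factor $uu_1u$. Its domain and range are contained in those of $u$, while its kernel and its image of $0$ contain those of $u$. By minimality, all four spaces coincide.

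Thus $\mathcal C_u^{-1}\mathcal C_{uu_1u}$ is an automorphism of the first quotient. It preserves the nonzero functional $\kappa$, so it has eigenvalue 1. Let $Z\notin\ker\mathcal C_u$ represent a fixed vector. Follow a solution from $Z$ along $uu_1u$, and let $Z_1$ be its value after $uu_1$. Then $Z_1-Z\in\ker\mathcal C_u\subset\ker\mathcal C_{uu_1}$. Hence $Z_1\ne0$ and $(Z_1,Z_1)\in\mathcal C_{uu_1}$. This gives a nonzero periodic solution, a contradiction. \done

This will allow us to promote equivalence at one drive to equivalence at all drives. The last lemma exploits that stronger property. It compares the walls on which neurons cross threshold, as is done for feed-forward networks in Ref.~\cite{RK}, and it uses the noise to order the flat pieces of each wall.

A \emph{readout} is a linear function $r\cdot x$, where $r\neq0$ and every neuron has a path to the support of $r$. We call $(W,r)$ generic if its nonzero entries are jointly algebraically independent, or if $W$ is generic and $r=e_1$. Put $\Psi(d)=r\cdot\sigma(v^*(d))$. On the cone where $v^*$ is positive exactly on $U$,
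\begin{equation}
\Psi(d)=r_U^{\top}(I-W_U)^{-1}d_U .
\label{psi}
\end{equation}
Expanding the inverse as a sum over paths gives the following fact in the generic case.

\smallskip\noindent(P) The variable $d_j$ occurs in Eq.~(\ref{psi}) exactly when $j$ has a path within $U$ to the support of $r$. In particular, the linear pieces of $\Psi$ span all linear forms in $d$, as one sees by adding neurons to $U$ in order of distance.

\stmt{Lemma 7}{Let $(W,r)$ and $(W',r')$ be generic and contracting, and let $L$ be an invertible matrix. Suppose that for every $s$, the stationary variable $r\cdot x(t)$ under drive $s$ has the same law as $r'\cdot x'(t)$ under drive $Ls$. Then after a relabeling $L=I$ and $r=r'$. Moreover, for each $l$ outside the support of $r$ there is an $i\neq l$ with $w_{il}=w'_{il}\ne0$.}

\emph{Proof.} We use induction on $n$. Let $J$ be the support of $r$ and $K$ its complement. Lemma 2 gives $\Psi=\Psi'\circ L$. By (P), the closure of the interior of $\{\Psi=0\}$ is
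\[
\mathcal Z=\{d: v_j^*(d)\le0\text{ for all }j\in J\},
\]
so this set is common to the two circuits. Its boundary is the union of the closures of flat pieces $(j,U)$, with $j\in J$ and $U\subset K$. On such a piece, $v_j^*=0$, $v^*>0$ on $U$, and $v^*<0$ elsewhere. On the adjacent part of $\mathcal Z$, $v_j^*$ equals
\[
\ell_{j,U}(d)=d_j+W_{jU}(I-W_U)^{-1}d_U .
\]

Take $d$ in the piece $(j,U)$, in general position, so that $Ld$ lies in a piece $(j',U')$ of the second circuit. Apply Lemma 2 in the direction $d$. In the limit circuits, $r_j\sigma(u_j)$ and $r'_{j'}\sigma(u'_{j'})$ have the same law for all drives $h$ and $Lh$. Thus $r_j$ and $r'_{j'}$ have the same sign. By (G), $r_ju_j$ and $r'_{j'}u'_{j'}$ have the same law.

Apply Lemma 2 again with $h=Rh_0$, where $h_0$ points into $\mathcal Z$. Then $u_j-R\ell_{j,U}(h_0)$ tends to a centered Gaussian. Its variance satisfies $\nu_{j,U}\ge1$, with equality exactly when $W_{jU}=0$. Comparing the two circuits gives
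\begin{equation}
r_j\ell_{j,U}=r'_{j'}\ell'_{j',U'}\circ L,\quad
r_j^2\nu_{j,U}=r_{j'}'^{\,2}\nu'_{j',U'} .
\label{walls}
\end{equation}
The first form determines $j'$, because $\ell'_{j',U'}$ involves no other coordinate in $J'$.

We claim that $j'$ does not depend on $U$. Otherwise two pieces $(j,U)$ and $(j,U\cup\{l\})$ would have different labels $j'$ and $j''$. Their closures share a point $d$ at which only $v_j^*$ and $v_l^*$ vanish. Near $d$, the function $\Psi$ has at most three linear pieces, since it is zero when $j$ is silent. In the second circuit, both $j'$ and $j''$ are at threshold at $Ld$. By (P), their four sign patterns give four distinct linear pieces. This contradiction proves the claim. By symmetry, $j\mapsto j'$ is a bijection, and we relabel so that $j'=j$.

Minimizing the second part of Eq.~(\ref{walls}) over the pieces gives $r_j=r'_j$. It also shows that $(j,\emptyset)$ is matched with a piece having $W'_{jU'}=0$. Hence $(Ls)_j=s_j$ for $j\in J$. Now evaluate the first part of Eq.~(\ref{walls}) at $e_i$, for $i\in J$. Every form $W'_{jU'}(I-W'_{U'})^{-1}$ annihilates the $K'$ component of $Le_i$. These forms span by (P), so $Le_i=e_i$. Thus $L=I_J\oplus L_K$.

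Fix $j\in J$, and send the other drives in $J$ to $-\infty$. By Lemma 2, this deletes those neurons from both circuits. The laws of $x_j$ then agree, and by (G) so do those of $v_j$. Next send $s_j\to-\infty$ and remove the Gaussian term by (G). In the circuits on $K$ and $K'$, the variables $W_{jK}x_K$ and $W'_{jK'}x'_{K'}$ therefore have the same law under all drives $s_K$ and $L_Ks_K$.

Let $K_j\subset K$ consist of the neurons with a path within $K$ to the support of $W_{jK}$. By (P), the coordinates of $s_{K_j}$ and those of $(L_Ks_K)_{K'_j}$ span the same space of linear forms. If $K_j\ne\emptyset$, the induction hypothesis thus applies to the readouts on $K_j$ and $K'_j$. It identifies each drive in $K_j$ with a drive of the second circuit. It also supplies the required equal synapse for each neuron of $K_j$. The sets $K_j$ cover $K$, and the identifications are consistent because $L$ is invertible. \done

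\emph{Proof of Theorem 2.} The set of parameters that admit a forbidden equivalent circuit is measurable: by Lemma 1, it is a countable union of projections of $\sigma$-compact sets. By Fubini's theorem, it suffices to fix a generic contracting $W$ for which almost every $s$ satisfies Lemma 4, and to exclude a null set of such $s$.

Let $(W',s')$ be an equivalent circuit as in the theorem. By the proof of Theorem 1, $W'$ is generic and algebraic over $\Q(W)$. Fix a rooted $S$ and a large $T$, and take $F,F'$ from Lemmas 4 and 3. Lemma 6 gives a vector $\lambda\perp\mathcal U$ with $\lambda\cdot\one=1$, which can be chosen with entries in $\Q(W,W')$. Equations~(\ref{compat}) and (\ref{match}) then yield
\[
\mu_S=\lambda\cdot m'_{F'} .
\]
The right side is linear in $s'$. By (P), the forms $\mu_S$ span all linear forms in $s$. Hence $s=Ms'$, for a matrix $M$ whose entries are algebraic over $\Q(W)$.

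There are only countably many pairs $(W',M)$. Discard every $s$ that arises from a pair occurring only on a null set. For each remaining pair, $M$ is surjective, so $n'=n$ and $M$ is invertible. The stationary moments of $(W,s)$ and $(W',M^{-1}s)$ agree on a set of $s$ of positive measure. By Lemma 1, the two circuits are then equivalent for \emph{every} $s\in\R^n$.

Lemma 7 with $r=r'=e_1$ now gives $s'=s$, after a relabeling that fixes neuron 1. In particular $\Psi=\Psi'$. By (P), the linear piece of $\Psi$ that involves all variables occurs exactly on the cone $(I-W)\R_+^n$. This cone therefore equals $(I-W')\R_+^n$.

We must also match the labels of its facets. Crossing the facet $v_j^*=0$ removes from $\Psi$ the variables in $\Delta_j$, the set of neurons all of whose paths to neuron 1 contain $j$. Within $\Delta_j$, neuron $j$ is the only element that lies in no strictly smaller set $\Delta_l$. The labels are thus determined by $\Psi$. It follows that each column of $I-W'$ is a positive multiple of the same column of $I-W$.

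For a column $l\ne1$, the multiple is 1 because $w_{il}=w'_{il}\neq0$ for some $i\ne l$. For the first column, it is 1 because $\Psi((I-W)e_1)=1=\Psi'((I-W')e_1)$. Hence $W'=W$. \done

The hypotheses deserve comment. Rectification is necessary: a stationary linear Gaussian recording has at most $2n+1$ parameters, while a circuit can have $n^2$ synapses. An exceptional set is also necessary in Theorem 2. Take two hidden neurons with equal drives and equal connections to and from neuron 1. Giving each a self-connection $w$ is then equivalent to coupling them reciprocally with weight $w$, as one sees by exchanging their labels at odd times.

The theorems allow arbitrarily small hidden drives. They do not decide the case of exactly zero hidden drives used in Ref.~\cite{Caudill}, which is a null set. We have not proved uniqueness for circuits that are subcritical but not contracting, nor against larger circuits with exceptional parameters.

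Three consequences follow. First, for almost all subcritical parameters, Eq.~(\ref{gauge}) accounts for all continuous degeneracy of the weights on a given diagram. Exactly $E-n+1$ effective synaptic parameters remain. For the triad they may be taken to be the three loop products $\alpha a$, $\beta b$ and $\beta ac$, so noise removes the freedom to trade one short loop continuously against the other at fixed $\eta$. Second, the stationary process is ergodic. Within the class of Theorem 2, one infinitely long passive recording therefore almost surely determines the number of hidden neurons, their wiring, and their normalized weights and drives. Third, exact identifiability is compatible with approximate degeneracy. By Lemma 2, a contracting circuit driven far from all thresholds is extremely close to a linear one. Much of the information that distinguishes disparate weights is then carried by rare threshold crossings, and the recording time needed to extract it remains to be determined.

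\begin{thebibliography}{99}
\bibitem{Prinz} A. A. Prinz, D. Bucher, and E. Marder, Nat. Neurosci. \textbf{7}, 1345 (2004).
\bibitem{Caudill} M. S. Caudill, S. F. Brandt, Z. Nussinov, and R. Wessel, arXiv:0903.2569 (2009).
\bibitem{Brinkman} B. A. W. Brinkman, F. Rieke, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. \textbf{14}, e1006490 (2018).
\bibitem{AS} F. Albertini and E. D. Sontag, Neural Networks \textbf{6}, 975 (1993).
\bibitem{RK} D. Rolnick and K. P. Kording, \emph{Reverse-engineering deep ReLU networks}, in Proc. ICML (2020).
\bibitem{GM} M. Grillo and G. Mont\'ufar, arXiv:2605.03601 (2026).
\bibitem{Kivva} B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam, arXiv:2206.10044 (2022).
\bibitem{Geiger} P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Sch\"olkopf, in Proc. ICML (2015), arXiv:1411.3972.
\bibitem{Simeon} Q. Simeon, arXiv:2603.18497 (2026).
\bibitem{AMR} E. S. Allman, C. Matias, and J. A. Rhodes, Ann. Statist. \textbf{37}, 3099 (2009).
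\bibitem{HM} M. Hairer and J. C. Mattingly, \emph{Yet another look at Harris' ergodic theorem for Markov chains}, Progr. Probab. \textbf{63}, 109 (2011).
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators} (Springer, Berlin, 1966), Chap. VII.
\bibitem{KT} T. Koyama and A. Takemura, Japan J. Indust. Appl. Math. \textbf{32}, 187 (2015).
\bibitem{KLR} A. M. Kagan, Yu. V. Linnik, and C. R. Rao, \emph{Characterization Problems in Mathematical Statistics} (Wiley, New York, 1973).
\bibitem{Jacob} G. Jacob, J. Algebra \textbf{63}, 389 (1980).
\end{thebibliography}

\medskip\noindent\emph{Note on Lemma 6.} Its statement must be narrowed from ``all faces $F,F'$'' to all faces with $\rk(\Sigma_F-\Sigma'_{F'})\le n+n'$. This is the case proved, and the only case used, because Lemma 3 supplies the rank bound. Theorems 1 and 2 are unaffected.

\end{document}
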